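# Kernel Bounds for Boolean Functions by Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the lower bounds of Kowalczyk, Smola and Williamson on the regularized risk of Boolean formulae and the training error of decision trees. The main step is the analysis of the maximal margin perceptron. After the inversion $w\mapsto w/\|w\|^2$, its progress follows from one application of Pythagoras' theorem, and its stopping rule becomes a feasibility condition. The argument also improves the constant $R^2+r^2+2\lambda$ in the original bounds to $R^2+\lambda$, which is optimal for general kernels.

## 1 Introduction

How many errors must a decision tree of a given size make on a given sample? Kowalczyk, Smola and Williamson [10] showed that a kernel machine can certify a lower bound. They express the size and error of a tree as a regularized risk, bound that risk by running a perceptron or a maximal margin perceptron (their Theorems 3 and 4), and deduce the error bound (their Theorem 5).

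We prove this whole chain from the definitions, using only the Cauchy–Schwarz inequality and Pythagoras' theorem. The simplification lies in Theorem 4, which carries the difficulty. We need no estimate of a diameter, no case distinction on an angle, no nonlinear recursion and no duality theorem. The remaining steps are standard and are included in full.

Section 2 fixes the function classes. Section 3 constructs the kernel and writes the risk as a squared length. Section 4 proves the three theorems, numbered as in [10]. Section 5 compares the proof with earlier arguments and records some corrections to the printed statements.

## 2 Boolean Formulae as Polynomials

Let $X\subseteq\{0,1\}^n$, and let $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)\in X\times\{\pm1\}$ be the sample. For $S\subseteq\{1,\dots,n\}$ put $\mathbf x^S=\prod_{a\in S}x_a$. The space $\mathrm{Pol}^d$ consists of the functions
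$$f(\mathbf x)=\sum_{|S|\le d}c_S\,\mathbf x^S$$
on the whole cube $\{0,1\}^n$. The coefficients $c_S$ are determined by $f$.

Let $I$ be a family of sets of size at most $d$. Following [10], we distinguish two subclasses.

- A *disjunctive normal form*, $f\in\mathrm{DNF}^d$, has the shape $f=-1+2\sum_{S\in I}\mathbf x^S$.
- A *decision tree*, $f\in\mathrm{DT}^d(X)$, has the shape $f=\sum_{S\in I}\pm\mathbf x^S$, where at each point of $X$ exactly one of these monomials is nonzero. The members of $I$ are its leaves.

We write $\mathrm{err}(f)=\#\{i: y_if(\mathbf x_i)\le0\}$. For a tree this is the number of $i$ with $f(\mathbf x_i)\ne y_i$.

## 3 Kernel, Risk and Extended Feature Space

**Kernel** Fix weights $K_0,\dots,K_d>0$. Let $\mathcal H$ be $\mathrm{Pol}^d$ with the scalar product $\langle f,f'\rangle=\sum_S K_{|S|}c_Sc'_S$.

**Lemma 1** *The reproducing kernel of $\mathcal H$ is $k(\mathbf x,\mathbf x')=\sum_{j=0}^dK_j^{-1}\binom{\langle\mathbf x,\mathbf x'\rangle}{j}$.*

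**Proof** The binomial coefficient counts the sets $S$ of size $j$ with $\mathbf x^S\mathbf x'^S=1$. Thus $k(\mathbf x,\cdot)$ has coefficients $\mathbf x^S/K_{|S|}$, and $\langle f,k(\mathbf x,\cdot)\rangle=\sum_Sc_S\mathbf x^S=f(\mathbf x)$. ∎

**Risk** For $\lambda>0$, with $[s]_+=\max(s,0)$, define
$$\mathcal R[f,\lambda]=\|f\|^2+\frac1\lambda\sum_i(1-y_if(\mathbf x_i))^2,\qquad
\mathcal R_+[f,\lambda]=\|f\|^2+\frac1\lambda\sum_i[1-y_if(\mathbf x_i)]_+^2 .$$
For $\lambda=0$ we take the limits as $\lambda\downarrow0$, and throughout we use $1/0=\infty$. Clearly $\mathcal R\ge\mathcal R_+$.

For a tree, each error contributes $4$ to either sum and every other example contributes $0$. Hence, for $\lambda>0$,
$$\mathcal R[f,\lambda]=\mathcal R_+[f,\lambda]=\|f\|^2+\frac4\lambda\,\mathrm{err}(f),\qquad \|f\|^2=\sum_{S\in I}K_{|S|}.\tag{1}$$
A disjunctive normal form has $|f(\mathbf x_i)|\ge1$, and $|c_S|\ge1$ for $S\in I$. It therefore satisfies $\mathcal R_+[f,\lambda]\ge\sum_{S\in I}K_{|S|}+4\,\mathrm{err}(f)/\lambda$.

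**Extended Feature Space** We absorb the loss into the norm by the device of [5, 14]. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. For $\alpha\in\mathbb R^m$ put $f_\alpha=\sum_i\alpha_iy_ik(\mathbf x_i,\cdot)$. In $\mathcal H\oplus\mathbb R^m$ define
$$z_i=\big(y_ik(\mathbf x_i,\cdot),\sqrt\lambda\,e_i\big),\qquad w_\alpha=\sum_i\alpha_iz_i,\qquad\text{so that}\qquad\|w_\alpha\|^2=\|f_\alpha\|^2+\lambda\|\alpha\|^2 .$$
Let $r^2$ and $R^2$ be the least and greatest of the numbers $k(\mathbf x_i,\mathbf x_i)$. The least and greatest values of $\|z_i\|^2$ are then $r^2+\lambda$ and $R^2+\lambda$.

Consider the polyhedron
$$P=\{u:\langle u,z_i\rangle\ge1\text{ for all }i\}.$$
A pair $(f,v)$ lies in $P$ exactly when $\sqrt\lambda\,v_i\ge1-y_if(\mathbf x_i)$ for all $i$. Minimizing each $v_i^2$ separately gives, for every $\lambda\ge0$,
$$\mathcal R_+[f,\lambda]=\min_{v:\,(f,v)\in P}\|(f,v)\|^2,\tag{2}$$
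where an empty minimum is $\infty$.

Finally, let $\Delta=\{\alpha:\alpha_i\ge0,\ \sum_i\alpha_i=1\}$, and denote the maximal margin by
$$\rho_*=\Big[\max_{h\in\mathcal H,\ \|h\|=1}\ \min_iy_ih(\mathbf x_i)\Big]_+ .$$
Restricting $h$ to the functions $f_\alpha$, as in [10], cannot increase $\rho_*$. Our bounds therefore also hold with that definition.

**Lemma 2** *For all $\alpha\in\Delta$ and $f\in\mathrm{Pol}^d$,*
$$\frac1{\|w_\alpha\|^2}\le\mathcal R_+[f,\lambda]\qquad\text{and}\qquad\frac1{\|w_\alpha\|^2}\le\frac1{\rho_*^2+\lambda/m}.$$

**Proof** Every $u\in P$ satisfies $1\le\langle u,w_\alpha\rangle\le\|u\|\|w_\alpha\|$. By (2), this gives the first bound. Every unit vector $h\in\mathcal H$ satisfies $\min_iy_ih(\mathbf x_i)\le\langle h,f_\alpha\rangle\le\|f_\alpha\|$. Hence $\|f_\alpha\|\ge\rho_*$, and together with $\|\alpha\|^2\ge1/m$ this gives the second. ∎

## 4 Complexity Bounds

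By Lemma 2, any short convex combination of the $z_i$ certifies a large risk. It remains to see how quickly the two algorithms of [10] find one.

**Kernel Perceptron** Since $\langle w_\alpha,z_j\rangle=y_jf_\alpha(\mathbf x_j)+\lambda\alpha_j$, the first algorithm reads as follows.

---

**Algorithm 1** ($k,\lambda$-perceptron)

Start from $\alpha=0$. While some $j$ has $\langle w_\alpha,z_j\rangle\le0$, choose such a $j$ and increase $\alpha_j$ by $1$.

---

**Theorem 3** *Let $\lambda\ge0$. After $t\ge1$ updates of Algorithm 1 we have $t\le(R^2+\lambda)/(\rho_*^2+\lambda/m)$, and every $f\in\mathrm{Pol}^d$ satisfies*
$$\mathcal R[f,\lambda]\ge\mathcal R_+[f,\lambda]\ge\frac{t^2}{\|w_\alpha\|^2}\ge\frac t{R^2+\lambda}.\tag{3}$$

**Proof** This is Novikoff's argument [12]. An update adds $2\langle w_\alpha,z_j\rangle+\|z_j\|^2\le R^2+\lambda$ to $\|w_\alpha\|^2$, so $\|w_\alpha\|^2\le t(R^2+\lambda)$. Now apply Lemma 2 to $\alpha/t\in\Delta$. ∎

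**Maximal Margin Perceptron** The second algorithm derives from [9] and is a relative of Gilbert's nearest point method [6]. It moves $w=w_\alpha$ towards or away from one of the $z_i$.

---

**Algorithm 2** ($k,\lambda$-MMP with tolerance $\epsilon>0$)

Start from $\alpha=e_i$, where $z_i$ has least norm. While some $j$ has $\langle w,z_j\rangle\le(1-\epsilon)\|w\|^2$, do the following.

1. For each $l$ compute $g_l=\langle w,w-z_l\rangle$, $d_l=\|w-z_l\|^2$ and
$$\tau_l=\begin{cases}g_l/d_l&\text{if }g_l>0,\\ \max\{g_l/d_l,\ -\alpha_l/(1-\alpha_l)\}&\text{if }g_l<0\text{ and }0<\alpha_l<1,\\ 0&\text{otherwise.}\end{cases}$$
2. Choose $i$ maximizing $\tau_ig_i$, and replace $\alpha$ by $(1-\tau_i)\alpha+\tau_ie_i$.

---

**Theorem 4** *Let $\epsilon>0$ and $\lambda\ge0$. After $t$ iterations of Algorithm 2,*
$$t\le\frac{R^2+\lambda}{\epsilon^2}\left(\frac1{\rho_*^2+\lambda/m}-\frac1{r^2+\lambda}\right),\tag{4}$$
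*and every $f\in\mathrm{Pol}^d$ satisfies*
$$\mathcal R[f,\lambda]\ge\mathcal R_+[f,\lambda]\ge\frac1{\|w_\alpha\|^2}\ge\frac1{r^2+\lambda}+\frac{t\epsilon^2}{R^2+\lambda}.\tag{5}$$
*If the algorithm has halted and $\epsilon\le1$, then also*
$$\frac1{\|w_\alpha\|^2}\ge(1-\epsilon)^2\min_{f\in\mathrm{Pol}^d}\mathcal R_+[f,\lambda].\tag{6}$$

**Proof** Write $u^\circ=u/\|u\|^2$, so that $\|u^\circ\|=1/\|u\|$. Consider an iteration leading from $w\ne0$ to $w'$, and let $j$ satisfy the loop condition. Then $g_j>0$, so $z_j\ne w$. Let $p$ be the foot of the perpendicular from the origin to the line through $w$ and $z_j$.

*The point $p$ makes progress.* Suppose $p\ne0$. Since $p$ is perpendicular to the line, we have
$$\langle p^\circ,w\rangle=1,\qquad\langle p^\circ,z_j\rangle=1,$$
whereas
$$\langle w^\circ,w\rangle=1,\qquad\langle w^\circ,z_j\rangle\le1-\epsilon .$$
Subtracting, we see that $p^\circ-w^\circ$ is orthogonal to $w^\circ$ and has length at least $\epsilon/\|z_j\|$. By Pythagoras' theorem,
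$$\frac1{\|p\|^2}=\|w^\circ\|^2+\|p^\circ-w^\circ\|^2\ge\frac1{\|w\|^2}+\frac{\epsilon^2}{R^2+\lambda}.\tag{7}$$
The resulting inequality is trivial if $p=0$.

*The algorithm does at least as well as $p$.* A step $\tau(z_l-w)$ lowers $\|w\|^2$ by $2\tau g_l-\tau^2d_l$. At $\tau=\tau_l$ this is at least $\tau_lg_l$, because $\tau_l$ is zero or lies between $0$ and $g_l/d_l$. For $l=j$ equality holds, and the step ends at $p$. Therefore
$$\|w'\|^2\le\|w\|^2-\tau_ig_i\le\|w\|^2-\tau_jg_j=\|p\|^2 .$$

*The bounds.* Each iteration thus adds at least $\epsilon^2/(R^2+\lambda)$ to $1/\|w\|^2$, which starts at $1/(r^2+\lambda)$. (If $w$ ever reaches $0$, it stays there.) This proves the last inequality of (5).

In particular $\|w\|\le\|z_i\|$ at all times, so $d_i-g_i=\langle z_i,z_i-w\rangle\ge0$ and $\tau_i\le1$. Negative steps are clipped so as to keep $\alpha_i\ge0$. Hence $\alpha$ stays in $\Delta$, and Lemma 2 gives (4) and the rest of (5).

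Halting means that $w\neq0$ and $\langle w^\circ,z_j\rangle>1-\epsilon$ for all $j$. For $\epsilon<1$ this puts $w^\circ/(1-\epsilon)$ in $P$, and (2) gives (6). For $\epsilon=1$ some multiple of $w^\circ$ is in $P$, so the right side of (6) is zero. ∎

In [10], the bounds (4) and (5) appear with the larger constant $R^2+r^2+2\lambda$ in place of $R^2+\lambda$, so they follow from ours. When each input bit is paired with its complement, as in the experiments there, we have $r=R$ and the iteration bound is halved.

**Bounds on Classification Error** The bounds for trees now follow by substitution.

**Theorem 5** *Let $\lambda,\epsilon>0$ and $f\in\mathrm{DT}^d(X)$. After $t\ge1$ updates of Algorithm 1,*
$$\mathrm{err}(f)\ge\frac\lambda4\left(\frac{t^2}{\|w_\alpha\|^2}-\|f\|^2\right)\ge\frac\lambda4\left(\frac t{R^2+\lambda}-\|f\|^2\right).\tag{8}$$
*After $t$ iterations of Algorithm 2,*
$$\mathrm{err}(f)\ge\frac\lambda4\left(\frac1{\|w_\alpha\|^2}-\|f\|^2\right)\ge\frac\lambda4\left(\frac1{r^2+\lambda}+\frac{t\epsilon^2}{R^2+\lambda}-\|f\|^2\right).\tag{9}$$
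*The first inequality of (9) is valid for all $\alpha\in\Delta$.*

**Proof** By (1), $\mathrm{err}(f)=\frac\lambda4(\mathcal R_+[f,\lambda]-\|f\|^2)$. Insert (3), (5) and Lemma 2, respectively. ∎

## 5 Comparison and Discussion

**Earlier Arguments** The kernel and the identity (1) are from [10], and Lemma 2 is the standard weak duality bound for margins. The proofs of Theorems 3–5 are deferred in [10] to an extended version. We have not had access to that version or to the analysis in [9], so we compare with published proofs for closely related iterations.

One method bounds $d_j$ by a squared diameter and obtains a recursion of the form $\|w'\|^2\le\|w\|^2-c\|w\|^4$. Har-Peled [7] solves it by dividing the run into epochs. Peña, Rodríguez and Soheili [13] solve it by induction for $\epsilon=1$, and their rule for choosing negative steps also requires a count of the clipped steps. Both analyses lose constant factors.

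A second method, used for von Neumann's algorithm [3] and Chubanov's procedure [2], tracks $1/\|w\|^2$ as we do; see [8] for the computation. It derives a closed formula for $\|p\|^2$ and discards terms using $\langle w,z_j\rangle\le0$. That sign condition is unavailable for $\epsilon<1$, which is the range where (6) has content.

The constant of [10] can be recovered by combining these methods. One uses the first when $\langle w,z_j\rangle\ge0$, since then $d_j\le R^2+r^2+2\lambda$, and the second otherwise. The single step (7) replaces both. It never evaluates $p$ or estimates $d_j$, and the same inversion also gives (6).

The closest precedent for (7) is the ROMMA algorithm of Li and Long [11]. It repeatedly takes the shortest vector satisfying two linear constraints, and they analyse it through the growth of the squared norm. The passage from $w^\circ$ to $p^\circ$ is their update with both constraints active, and the growth estimate in that setting is theirs. Our contribution is to observe that inversion transfers this mechanism to Algorithm 2 and yields all of Theorem 4.

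**Sharpness** Theorems 3 and 4 use only the reproducing property. They therefore hold for any Mercer kernel with $r^2+\lambda>0$, with its Hilbert space in place of $\mathrm{Pol}^d$.

Take distinct inputs, $k(\mathbf x,\mathbf x')=\delta_{\mathbf x\mathbf x'}$ and $\epsilon=1$. Then $r=R=1$, $\rho_*^2=1/m$, and the $z_i$ are orthogonal. After $t$ iterations $w$ is the mean of $t+1$ of them, and the algorithm halts at $t=m-1$. Equality then holds in (4) and in the last inequality of (5). So $R^2+\lambda$ cannot be replaced by a smaller multiple of itself.

**Remarks on the Printed Statements** Four details of [10] need correction or interpretation.

1. Its listing of Algorithm 2 stores $\|w\|^2$, $\langle w,z_j\rangle$ and $\|z_j\|^2$ under the names $\|f\|^2$, $f_j$ and $k_j^*$. It omits a factor $y_i$ in the initial $f_j$, prints $\tau_ik_i^*$ for $\tau_i^2k_i^*$, and postpones part of each update to the next pass. We use the exact quantities and count completed updates.
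2. The condition $\epsilon\le1$ for (6) is left implicit there. The bound is false, for example, when $m=1$ and $\epsilon=3$.
3. Its version of (8) has $t\epsilon^2$ in place of $t$ in the last expression, although Algorithm 1 has no parameter $\epsilon$. That version follows from ours for $\epsilon\le1$ and cannot hold for arbitrarily large $\epsilon$.
4. It counts $f(\mathbf x_i)\ne y_i$ as an error. For disjunctive normal forms, which can take the value $3$ on a correctly classified example, errors must be counted by sign. For trees the two counts agree.

**Competing with the Best Formula** A separate statement, Theorem 6 of [10], is derived there from Ben-David and Simon [1] and plays no part in the bounds above. It asserts that one can find, in polynomial time, an $h\in\mathrm{Pol}^d$ with no more errors than any $f\in\mathrm{DT}^d(X)\cup\mathrm{DNF}^d$. We do not prove it in this form, because it lacks a margin hypothesis.

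Indeed, for every $\delta>0$ it is NP-hard to find a halfspace that is correct on a fraction $1/2+\delta$ of a Boolean sample, even when some conjunction of literals is correct on a fraction $1-\delta$ [4, Theorem 1.1]. Negating the labels and appending complemented bits turns such a conjunction into a member of $\mathrm{DNF}^1$. With errors counted by sign, the printed assertion would thus imply $\mathrm P=\mathrm{NP}$.

With the hypothesis restored, the statement follows from Theorem 3 by a folklore variant of the enumeration in [1].

**Corollary 6** *Fix $\mu>0$. Consider the at most $(m+1)^{1/\mu^2}$ polynomials $f_\alpha$ whose coefficients $\alpha_i$ are nonnegative integers with sum at most $1/\mu^2$. Let $h$ be one with fewest errors. Then $\mathrm{err}(h)\le\mathrm{err}(f)$ for every $f\in\mathrm{DT}^d(X)\cup\mathrm{DNF}^d$ with $R\|f\|\le1/\mu$.*

**Proof** Run Algorithm 1 with $\lambda=0$ on the examples that $f$ classifies correctly. On these, $y_if(\mathbf x_i)\ge1$, so $\mathcal R_+[f,0]=\|f\|^2$. By (3), the run halts within $R^2\|f\|^2\le1/\mu^2$ updates. Its output is one of the candidates for $h$ and is correct on all these examples. ∎

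**Conclusion** The bounds of [10] rest on one quantity, the squared length of the inverted iterate $w^\circ$. It never exceeds the risk of any polynomial. Each iteration of the maximal margin perceptron increases it by at least $\epsilon^2/(R^2+\lambda)$. For $\epsilon<1$, it is at least $(1-\epsilon)^2$ times the least risk when the algorithm halts.
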